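\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem,geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calN}{\mathcal{N}}

\begin{document}

\title{\textbf{The Price of Whole Circuits:\\
Exact Approximation Thresholds, by Depth and by Port Count,\\
for OCS Wiring of Training DAGs}}
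\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optical circuit switches let an AI cluster fit its inter-pod wiring to the DAG of a training
iteration, but they supply bandwidth only in whole circuits. In a recent model of Yoshizawa,
with single-hop routing and contention neglected, a pod pair with $x$ circuits has capacity
$b_0+cx$. Rounding down a continuous optimum then lengthens the critical path by a factor of at
most $1+\theta$, where $\theta=c/b_0$. How much of this factor must every efficient algorithm
pay? Assuming $\mathrm P\ne\mathrm{NP}$, we determine the approximation threshold exactly as a
function of the depth of the DAG and, separately, of the number of ports.

If a path contains at most $H$ communication phases and the port count is unrestricted, the
threshold is $1+\sigma+\dots+\sigma^{H-1}$ with $\sigma=c/(b_0+c)$. It is reached, up to any
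$\eps>0$, by rounding down a linear programme over time windows. The same algorithm is optimal
in this sense for every nondecreasing, efficiently computable capacity law. The geometric sum
comes from a sharp inequality for integer-valued random vectors.

If every pod has $r$ ports, the switch can connect all ports at once, and the depth is
unrestricted, the threshold is $1+r\theta/(1+r+\theta)$. This is below $r+1$ however weak the
static fabric is. Both lower bounds hold for workloads in which no two phases share a pair. If
the switch may fall short of connecting all ports, even by an arbitrarily small fixed fraction,
the threshold at unrestricted depth returns to $1+\theta$ for every $r$. This last lower bound
uses pairs shared by concurrent phases.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Whole Circuits in LLM Training}

An iteration of large-model training is a directed acyclic graph (DAG) of computations and
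communication phases, and its duration is the length of a critical path. Rewiring an optical
circuit switch (OCS), with the accompanying link initialisation, can take about as long as an
iteration, so one wiring commonly serves the whole DAG \cite{delta}. The operator must decide
how many circuits each pair of pods receives. With few ports per pod these numbers are small,
and the difference between no circuit and one circuit matters greatly.

\subsection{Floor Rounding as the Baseline and Its Limitations}

DAG-aware systems make such decisions by integer programming or by heuristics
\cite{delta,flux}. Yoshizawa \cite{yoshizawa} gives a model in which a guarantee can be proved.
Every pair has static bandwidth $b_0$, every circuit adds $c$, and the critical-path length is
convex in the circuit counts. Rounding down the continuous optimum loses a factor of at most
$1+c/b_0$ \cite[Proposition~5.7]{yoshizawa}. We know of no better ratio for this problem, and of
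no earlier hardness-of-approximation bound for it.

The guarantee is weakest when circuits are much faster than the static fabric, which is when an
OCS is most useful. It also ignores the shape of the DAG and the number of ports. A more careful
rounding measured against the same relaxation cannot remove the dependence on $c/b_0$
(Remark~\ref{rem:gap}). We ask which part of the loss is computationally unavoidable.

\subsection{Scheduling and Promise Satisfiability: Related Problems}

The closest scheduling problem is the discrete time--cost tradeoff, in which activities of a
project are shortened at a price \cite{skutella,svensson}. For its deadline version at depth
$d$, Daboul, Held and Vygen \cite{daboul} approximate the cost within $d/2$ and show that
beating $(d+2)/4$ is Unique-Games-hard. There the deadline is rigid and one resource is
approximated. Here every pod has its own rigid resource, and time is approximated. Choosing
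which pair at each pod goes without a circuit also resembles robust representatives selection
\cite{kasperski}.

On the hardness side, the closest results are the $(2+\eps)$-SAT theorem of Austrin, Guruswami
and H{\aa}stad \cite{agh}, its extension to larger domains by Brandts, Wrochna and
\v{Z}ivn\'y \cite{bwz}, and the hardness of balanced rainbow colouring \cite{gl}. Kumar,
Manokaran, Tulsiani and Vishnoi \cite{kmtv} show that rounding a linear programme is optimal for
strict monotone constraint problems under the Unique Games Conjecture. These results do not
account for parallel circuits, which let a later phase recover the time lost by an earlier one.
That effect determines the dependence on depth.

\subsection{Contributions and Their Relation to Earlier Work}

Write $\theta=c/b_0$ and $\sigma=\theta/(1+\theta)$. There are three main results, summarised in
Table~\ref{tab:main}. All concern the model of \cite{yoshizawa}, and the lower bounds assume
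$\mathrm P\ne\mathrm{NP}$.

\begin{enumerate}[label=(\Roman*)]
\item \textbf{The threshold at every depth (Section~\ref{sec:depth}).} With an unrestricted port
count, rounding down a time-window relaxation is optimal, up to $\eps$, for every depth and every
nondecreasing, efficiently computable capacity law (Theorem~\ref{thm:depth}). For concave
unbounded laws, including $b_0+cx$, we evaluate the ratio exactly (Theorem~\ref{thm:geometric}).
For these laws the hardness persists on trees of point-to-point transfers
(Theorem~\ref{thm:tree}).
\item \textbf{The threshold at every port count (Section~\ref{sec:ports}).} With unrestricted
depth and a switch that can connect all ports, a quota rounding of the same relaxation is
optimal up to $\eps$. We also find the exact benefit of giving the algorithm spare ports
(Theorem~\ref{thm:ports}).
\item \textbf{Optimality of $1+c/b_0$ under a circuit budget (Section~\ref{sec:budget}).} The
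improvement in (II) disappears once the switch may have to leave a small fixed fraction of the
ports idle (Theorem~\ref{thm:budget}). This lower bound relies on the model's neglect of
contention.
\end{enumerate}

\begin{table}[h]
\centering
\caption{Approximation thresholds for $N$ pods and capacities $b_0+cx$. In the last row
$\phi<1$ is any constant. The previous guarantee is $1+\theta$ in every row.}
\label{tab:main}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\toprule
Depth & Ports per pod & Circuit budget $\mu$ & Threshold\\
\midrule
at most $H$ & unrestricted & arbitrary, or $Nr/2$ & $(1+\theta)(1-\sigma^H)$\\
unrestricted & $r$ & $Nr/2$ & $1+r\theta/(1+r+\theta)$\\
unrestricted & $r$ & at least $\phi Nr/2$ & $1+\theta$\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients are standard: time-indexed linear programmes, long codes \cite{bgs},
sparse mixed strategies obtained by sampling \cite{ly}, and the Ramsey procedure for independent
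sets \cite{bh}. The critical fraction $r/(r+1)$ behind (II) is the threshold of \cite{bwz}, and
without spare ports their theorem could replace our Lemma~\ref{lem:selection} in that lower
bound. The main new steps are the inequality of Theorem~\ref{thm:geometric} and the two
reductions that match it.

\section{Background}

We assume $\mathrm P\ne\mathrm{NP}$ throughout. The \emph{approximation threshold} of a class of
instances is the infimum of the ratios achievable on it in polynomial time. We write
$[k]=\{1,\dots,k\}$. To say that it is NP-hard to distinguish (Y) from (N) means that a
polynomial-time map sends satisfiable 3SAT formulas to instances with property (Y), and
unsatisfiable ones to instances with property (N). We use three published hardness results.

A \emph{Label Cover} instance is a bipartite graph with sides $U$ and $U'$, without isolated
vertices, together with a map $\pi_e:[q]\to[q]$ for each edge $e=vu$, where $v\in U'$ and
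$u\in U$. A labelling $\ell:U\cup U'\to[q]$ satisfies $e$ if $\pi_e(\ell_v)=\ell_u$.

\begin{theorem}[Label Cover \cite{almss,as,raz}]
\label{thm:lc}
For every $\eta>0$ there is a $q$ for which it is NP-hard to distinguish
\textup{(Y)} some labelling satisfies all edges, from
\textup{(N)} every labelling satisfies less than an $\eta$ fraction of the edges.
\end{theorem}

Next, let variables take values in $[s+1]$, and let a \emph{clause} be a $k$-tuple of entries
$(w,a)$, with $w$ a variable and $a\in[s+1]$. An assignment \emph{hits} $(w,a)$ if it gives $w$
the value $a$. In the language of \cite{bwz}, it then falsifies the literal $w\ne a$.

\begin{theorem}[Promise SAT on larger domains {\cite[Theorem~1.2]{bwz}}]
\label{thm:bwz}
If $1\le g\le k$ and $g/k<s/(s+1)$, it is NP-hard to distinguish
\textup{(Y)} some assignment hits at most $k-g$ entries of every clause, from
\textup{(N)} every assignment hits all entries of some clause.
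\end{theorem}

\begin{theorem}[Independent set \cite{zuckerman}]
\label{thm:is}
For every $\eta>0$, it is NP-hard to approximate the maximum independent set of an $n$-vertex
graph within $n^{1-\eta}$.
\end{theorem}

\section{Model: Integer Wirings, Capacity Laws, and DAG Cost}

\subsection{Wirings and Capacities}

There are $N$ pods with $r\ge1$ ports each, and $E$ is the set of pod pairs. A \emph{wiring} is a
vector $\bfx\in\Z_{\ge0}^E$ with
\begin{equation}
\sum_{e\ni u}x_e\le r\quad\text{for every pod }u,\qquad \sum_{e\in E}x_e\le\mu .
\label{eq:feasible}
\end{equation}
The budget $\mu\le Nr/2$ is \emph{full} if $\mu=Nr/2$. In that case the last constraint follows
from the others.

\begin{definition}[Capacity law]
A \emph{capacity law} is a nondecreasing, polynomial-time computable function
$\kappa:\Z_{\ge0}\to\Q_{>0}$, normalised so that $\kappa(0)=1$. We put
\[
f=1/\kappa,\qquad \theta=\kappa(1)-1,\qquad \sigma=\frac{\theta}{1+\theta}=1-f(1).
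\]
The law is \emph{regular} if it is concave and unbounded.
\end{definition}

The law is fixed and is not part of the input. After division by $b_0$, the law of
\cite{yoshizawa} is the regular law $\kappa(x)=1+\theta x$ with $\theta=c/b_0$, which we take to
be rational. For any regular law, $f$ is convex, strictly decreasing and tends to zero.
Concavity gives $\kappa(y+j)\le\kappa(y)+j\theta\le(1+j\theta)\kappa(y)$, so for all $y\ge0$
\begin{equation}
f(y+1)\ge(1-\sigma)f(y),\qquad f(y+2)\ge\frac{1-\sigma}{1+\sigma}\,f(y).
\label{eq:steps}
\end{equation}

\subsection{Workloads and the Critical Path}

A \emph{workload} is a DAG with node set $\calN$. A compute node has a fixed nonnegative
duration. Every other node $v$ is a \emph{phase}. It has a nonempty set $E_v\subseteq E$ of
pairs with volumes $d_{v,e}>0$, and lasts for
\[
\max_{e\in E_v}d_{v,e}\,f(x_e).
\]
All data are rational, and there is at least one phase. The iteration time $J(\bfx)$ is the
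largest total duration of a path, and $J^\star$ is its minimum over wirings. The \emph{depth} is
the largest number of phases on a path.

As in \cite{yoshizawa}, routing is single-hop and concurrent phases do not slow each other down.
A workload is \emph{pair-disjoint} if no pair belongs to two phases. On such workloads there is
no contention for pairs to neglect.

\begin{remark}[The gap of the continuous relaxation]
\label{rem:gap}
Let $\kappa(x)=1+\theta x$, with full budget, and take one phase with unit volumes on a star
with $r+1$ leaves. Some pair has no circuit, so $J^\star=1$. The fractional wiring
$x_e=r/(r+1)$ is faster by the factor $1+\theta r/(r+1)$. A ratio that stays bounded as
$\theta\to\infty$ therefore needs a stronger relaxation, even at depth one.
\end{remark}

\section{A Window Relaxation and a Selection Lemma}

\subsection{The Relaxation}

Fix $\eps\in(0,1)$ and a deadline $T>0$, and put $L=\lceil|\calN|/\eps\rceil$ and $\delta=T/L$.
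A \emph{window} is a pair of integers $0\le s\le t\le L$, and its \emph{allowance} is
$(t-s+1)\delta$. A window is \emph{admissible} for a compute node if its allowance is at least
the node's duration. For a phase $v$ and $e\in E_v$, let $n_{v,e}(s,t)$ be the least
$j\in\{0,\dots,r\}$ such that $d_{v,e}f(j)$ is at most the allowance. The window is admissible
for $v$ if these numbers exist for all $e\in E_v$. They can be found by binary search.

The programme $\mathrm{LP}(T)$ asks for a vector $\bfz\in\R_{\ge0}^E$ satisfying
\eqref{eq:feasible} and, for each node $v$, the law of a random admissible window $(S_v,F_v)$,
such that
\begin{align}
\Pr(F_u\ge k)&\le\Pr(S_v\ge k) &&\text{for every arc }u\to v\text{ and }k\in[L],
\label{eq:dominance}\\
\E\,n_{v,e}(S_v,F_v)&\le z_e &&\text{for every phase }v\text{ and }e\in E_v.
\label{eq:mean}
\end{align}
These constraints are linear in $\bfz$ and in the probabilities. Their purpose is to make
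$\bfz$ dominate, along any single path, an average of integer allocations \emph{each of which}
nearly meets the deadline.

\begin{lemma}[Realisation along a path]
\label{lem:lp}
In time polynomial in the input size and $1/\eps$, one can compute $\bfz\in\R^E_{\ge0}$
satisfying \eqref{eq:feasible} with the following property. Let a path have total compute time
$C$ and phases $v_1,\dots,v_h$, and choose any $e_i\in E_{v_i}$. Then there is a finitely
supported random vector $X\in\Z_{\ge0}^h$ with $\E X_i\le z_{e_i}$ for all $i$ and, in every
outcome,
\begin{equation}
C+\sum_{i=1}^h d_{v_i,e_i}f(X_i)\le(1+\eps)J^\star .
\label{eq:realise}
\end{equation}
\end{lemma}

\begin{proof}
Suppose $T\ge J^\star$. Under an optimal wiring, start every node as early as possible. Give a
node running from time $a$ to time $b$ the deterministic window
$(\lfloor a/\delta\rfloor,\lfloor b/\delta\rfloor)$. Its allowance exceeds $b-a$, so these
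windows and the optimal wiring solve $\mathrm{LP}(T)$.

Evaluating $J$ also at the vector $r\one$, which need not be a wiring, we have
$0<J(r\one)\le J^\star\le\kappa(r)J(r\one)$. Try $T=(1+\eps)^kJ(r\one)$ for $k=0,1,\dots$ and
stop at the first feasible programme. This takes polynomially many trials and gives
$T\le(1+\eps)J^\star$.

Now fix a path. By \eqref{eq:dominance}, for each of its arcs $u\to v$ the quantile coupling of
$F_u$ and $S_v$ has $F_u\le S_v$. Draw the window of the first node from its law. Then
repeatedly draw $S_v$ given $F_u$ from this coupling, and $F_v$ given $S_v$ from the law at $v$.
Every window has its prescribed law, and $\sum_v(F_v-S_v)\le L$ along the path in every outcome.
The allowances therefore sum to at most $(L+|\calN|)\delta\le(1+\eps)^2J^\star$. Put
$X_i=n_{v_i,e_i}(S_{v_i},F_{v_i})$ and use \eqref{eq:mean}. Replacing $\eps$ by $\eps/3$ gives
the statement.
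\end{proof}

\subsection{The Selection Lemma}

Fix a finite set $\Omega$ and functions $g_1,\dots,g_h:\Omega\to\Q$. A \emph{selection instance}
of width $m$ has a set $W$ of variables and a list of \emph{groups}. Each group is an $m$-tuple
of \emph{items} $(w,i)\in W\times[h]$. Repetitions are allowed and are counted in sums.

\begin{lemma}[Selection]
\label{lem:selection}
Suppose that some distribution $\nu$ on $\Omega$ has $\E_\nu g_i<0$ for all $i$. Then there is
an $m$ for which it is NP-hard to distinguish the following properties of selection instances of
width $m$.
\begin{enumerate}
\item[\textup{(Y)}] Some $\chi:W\to\Omega$ has $\sum_{(w,i)\in G}g_i(\chi(w))<0$ for every group $G$.
\item[\textup{(N)}] For every $\iota:W\to[h]$, some group consists entirely of \emph{selected}
items, that is, items of the form $(w,\iota(w))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $M,\gamma>0$ with $|g_i|\le M$ and $\E_\nu g_i\le-2\gamma$ for all $i$. Put
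$\eta=\gamma^2/(hM^2)$, take $q$ from Theorem~\ref{thm:lc}, and fix an integer
$m>2M^2\gamma^{-2}\ln q$.

\emph{(i) Construction.} Given a Label Cover instance, create a variable $(u,\xi)$ for each
$u\in U$ and each $\xi:[q]\to\Omega$. For each $v\in U'$, consider all sequences
$(e_t,\xi_t,i_t)_{t\in[m]}$, where $e_t=vu_t$ is an edge at $v$, such that
\begin{equation}
\sum_{t=1}^m g_{i_t}\bigl(\xi_t(\pi_{e_t}(\ell))\bigr)<0\qquad\text{for all }\ell\in[q].
\label{eq:group}
\end{equation}
Each such sequence contributes the group $\bigl((u_t,\xi_t),i_t\bigr)_{t\in[m]}$. Since $q$ and
$m$ are constants, the construction is polynomial. If a labelling satisfies all edges, put
$\chi(u,\xi)=\xi(\ell_u)$. Then \eqref{eq:group} at $\ell=\ell_v$ gives (Y).

Now suppose that (N) fails, and let $\iota$ select no whole group. We construct a labelling
that satisfies at least an $\eta$ fraction of the edges.

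\emph{(ii) Distributions on $U'$.} For $u\in U$, let $\calC_u$ be the compact convex set of
distributions $\lambda$ on $[q]$ with
\[
\sum_{\ell}\lambda(\ell)\,g_{\iota(u,\xi)}(\xi(\ell))\ge-\gamma
\qquad\text{for every }\xi:[q]\to\Omega.
\]
For $v\in U'$, form the matrix with rows $(e,\xi)$, where $e=vu$ is an edge at $v$, columns
$\ell\in[q]$, and entries $g_{\iota(u,\xi)}(\xi(\pi_e(\ell)))$. Suppose a distribution on rows
has mean at most $-\gamma$ in every column. By Hoeffding's inequality, $m$ independent rows have
a nonnegative sum in a given column with probability at most $e^{-m\gamma^2/(2M^2)}<1/q$. Some
$m$ rows then satisfy \eqref{eq:group} and give a wholly selected group, a contradiction.

By the minimax theorem, there is therefore a distribution $\lambda_v$ on columns under which
every row has mean at least $-\gamma$. Equivalently, the image distribution $\pi_e\lambda_v$
lies in $\calC_u$ for every edge $e=vu$. In particular every $\calC_u$ is nonempty.

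\emph{(iii) Distributions on $U$.} Let $\lambda_u$ be the point of $\calC_u$ of least Euclidean
norm. Draw the values $\xi(\ell)$ independently from $\nu$, and put
$Y_i=\sum_\ell\lambda_u(\ell)g_i(\xi(\ell))$. Then $\E Y_i\le-2\gamma$ and
$\operatorname{Var}Y_i\le M^2\|\lambda_u\|_2^2$. In every outcome some $Y_i$ is at least
$-\gamma$, because $\lambda_u\in\calC_u$. Hence
\[
\gamma^2\le\E\sum_i(Y_i-\E Y_i)^2\le hM^2\|\lambda_u\|_2^2 .
\]
Minimality of the norm now gives
$\langle\lambda,\lambda_u\rangle\ge\|\lambda_u\|_2^2\ge\eta$ for all $\lambda\in\calC_u$.

Label all vertices independently according to their distributions. An edge $e=vu$ is satisfied
with probability $\langle\pi_e\lambda_v,\lambda_u\rangle\ge\eta$, so the required labelling
exists.
\end{proof}

We use the lemma twice, with opposite roles. For bounded depth, variables become chains of the
DAG and groups become pods. For bounded port count, variables become families of pods and groups
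become chains. In these constructions a \emph{hub} is a new pod with its own new leaf pods, and
its pairs are the hub--leaf pairs. An \emph{isolated pair} consists of two new pods.

\section{Depth and the Loss from Rounding Down}
\label{sec:depth}

\subsection{Optimality for Every Capacity Law}

\begin{definition}[Floor loss]
The \emph{floor loss} of a capacity law at depth $H$ is
\begin{equation}
\Lambda_H(\kappa)=\sup\;
\frac{\sum_{i=1}^h a_i\,f(\lfloor\E X_i\rfloor)}{\max\sum_{i=1}^h a_i\,f(X_i)} .
\label{eq:loss}
\end{equation}
The supremum runs over $h\in[H]$, positive weights $a_i$, and finitely supported random vectors
$X\in\Z_{\ge0}^h$. The maximum runs over the support of $X$.
\end{definition}

A constant $X$ shows that $\Lambda_H\ge1$. Each event $X_i\le\lfloor\E X_i\rfloor$ has positive
probability, so $\Lambda_H\le H$.

\begin{theorem}[Threshold at depth $H$]
\label{thm:depth}
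For every capacity law and every $H\ge1$, the instances of depth at most $H$, with $r$ and $\mu$
part of the input, have approximation threshold $\Lambda_H(\kappa)$. More precisely:
\begin{enumerate}[label=\textup{(\roman*)}]
\item for $\bfz$ from Lemma~\ref{lem:lp}, the vector $\bfx=\lfloor\bfz\rfloor$ is a wiring with
$J(\bfx)\le(1+\eps)\Lambda_H(\kappa)J^\star$;
\item if $1\le\rho<\Lambda_H(\kappa)$, then for every sufficiently large fixed $r$,
approximation within $\rho$ is NP-hard. This holds with full budget, on pair-disjoint workloads
that are disjoint unions of chains of at most $H$ phases.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Rounding down preserves \eqref{eq:feasible}. Take a critical path under $\bfx$, and in each
of its phases a pair $e_i$ that determines the duration. Put $a_i=d_{v_i,e_i}$ and take $X$ from
Lemma~\ref{lem:lp}. Since $x_{e_i}\ge\lfloor\E X_i\rfloor$ and $\Lambda_H\ge1$,
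\[
J(\bfx)\le C+\sum_ia_if(\lfloor\E X_i\rfloor)
\le C+\Lambda_H\bigl((1+\eps)J^\star-C\bigr)\le(1+\eps)\Lambda_HJ^\star .
\]

(ii) Choose $h$, $X$ and weights $a_i$, rational by continuity, whose ratio in \eqref{eq:loss}
exceeds $\rho$. Let $\Omega$ be the support of $X$ and put
\[
y_i=\lfloor\E X_i\rfloor,\qquad B=\sum_ia_if(y_i),\qquad
T=\max_{\omega\in\Omega}\sum_ia_if(\omega_i),
\]
so that $B>\rho T$. The functions $g_i(\omega)=\omega_i-y_i-1$ have negative means under the law
of $X$, so Lemma~\ref{lem:selection} applies with some width $m$. Let $Q=m\max_i(y_i+1)$. Take
any $r$ that is at least $Q^2$ and at least every coordinate of every $\omega\in\Omega$.

For each variable $w$, create a chain of phases $(w,1),\dots,(w,h)$, and give each phase one
isolated pair. For each group $G$, put
\[
Q_G=\sum_{(w,i)\in G}(y_i+1)\le Q,\qquad n_G=\lfloor r/Q_G\rfloor+1 .
\]
Create a hub with $mn_G$ leaves. For each entry $(w,i)$ of $G$, assign $n_G$ of its pairs to
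phase $(w,i)$, using each pair once. Every pair of phase $(w,i)$ has volume $a_i$.

In case (Y), put $\chi(w)_i$ circuits on every pair of phase $(w,i)$. The $g_i$ are
integer-valued, so the hub of $G$ uses at most
\[
n_G(Q_G-1)\le r-r/Q_G+Q_G-1\le r
\]
ports. Every other pod meets just one pair that carries traffic. Thus $J^\star\le T$.

In case (N), suppose a wiring has $J(\bfx)<B$. The chain of each $w$ then contains a phase
$(w,i)$ of duration less than $a_if(y_i)$. Set $\iota(w)=i$. Every pair of that phase has at
least $y_i+1$ circuits, so the hub of a wholly selected group $G$ uses at least $n_GQ_G>r$
ports. This is impossible, and hence $J^\star\ge B>\rho T$.
\end{proof}

\subsection{The Exact Value for Concave Capacities}

\begin{theorem}[The floor loss is a geometric sum]
\label{thm:geometric}
For every regular capacity law and every $H\ge1$,
\begin{equation}
\boxed{\;\Lambda_H(\kappa)=1+\sigma+\dots+\sigma^{H-1}=(1+\theta)\bigl(1-\sigma^H\bigr).\;}
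\end{equation}
\end{theorem}

\begin{proof}
Write $\rho_h=\sum_{j=0}^{h-1}\sigma^j$, with $\rho_0=0$.

\emph{(i) Lower bound.} Fix an integer $K\ge2$ and put $a_i=\sigma^{i-1}$. For $j\in[H]$, let
$X$ take the value
\begin{equation}
(\underbrace{1,\dots,1}_{j-1},\,0,\,\underbrace{K,\dots,K}_{H-j})
\label{eq:triangle}
\end{equation}
with probability $K^j/Z$, where $Z=\sum_{j=1}^HK^j$. Then
\[
\E X_i=1+\frac1Z\Bigl((K-1)\sum_{j=1}^{i-1}K^j-K^i\Bigr)=1-\frac KZ<1,
\]
so the numerator of \eqref{eq:loss} is $\rho_H$. In outcome $j$,
\begin{equation}
\sum_ia_if(X_i)\le(1-\sigma)\rho_{j-1}+\sigma^{j-1}+Hf(K)=1+Hf(K).
\label{eq:trianglecost}
\end{equation}
Letting $K\to\infty$ gives $\Lambda_H\ge\rho_H$.

\emph{(ii) Upper bound.} Given $a$ and $X$ in dimension $h$, put
\[
y_i=\lfloor\E X_i\rfloor,\qquad b_i=a_if(y_i),\qquad B=\sum_ib_i,\qquad
T=\max\sum_ia_if(X_i).
\]
We prove $B\le\rho_hT$ by induction on $h$, the case $h=0$ being empty. Deleting coordinates can
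only decrease $T$, so the induction hypothesis gives
\begin{equation}
\sum_{i\in I}b_i\le\rho_{|I|}\,T\qquad\text{for every }I\subsetneq[h].
\label{eq:ih}
\end{equation}

Define slopes and tilted costs by
\[
\ell_i=\tfrac12a_i\bigl(f(y_i)-f(y_i+2)\bigr),\qquad
\psi_i(x)=a_if(x)+\ell_i\,(x-y_i-1).
\]
By \eqref{eq:steps}, $0<\ell_i\le\sigma b_i/(1+\sigma)$. The function $\psi_i$ is convex on
$\Z_{\ge0}$ and takes the same value $b_i-\ell_i$ at $y_i$ and at $y_i+2$. It is therefore at
least this value at every integer other than $y_i+1$. Using \eqref{eq:steps} at $y_i+1$, and
$1/(1+\sigma)\ge1-\sigma$, we obtain
\begin{equation}
\psi_i(x)\ge\frac{b_i}{1+\sigma}\quad(x\ne y_i+1),\qquad
\psi_i(x)\ge(1-\sigma)b_i\quad(\text{all }x).
\label{eq:psi}
\end{equation}

Since $\E X_i<y_i+1$ for all $i$, some outcome satisfies
\begin{equation}
\sum_i\ell_i\,(X_i-y_i-1)<0 .
\label{eq:outcome}
\end{equation}
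Fix such an outcome, and call $i$ \emph{exceptional} if $X_i\ne y_i+1$. At least one index is
exceptional.

Suppose there is exactly one, say $i$. Then \eqref{eq:outcome} forces $X_i\le y_i$, and
\eqref{eq:steps} gives
\[
T\ge b_i+(1-\sigma)(B-b_i)=B-\sigma(B-b_i).
\]
By \eqref{eq:ih}, $B\le(1+\sigma\rho_{h-1})T=\rho_hT$.

Otherwise, take two exceptional indices $i\ne j$ and put $B'=B-b_i-b_j$. By \eqref{eq:outcome}
and \eqref{eq:psi},
\[
T\ge\sum_ka_kf(X_k)\ge\sum_k\psi_k(X_k)\ge\frac{b_i+b_j}{1+\sigma}+(1-\sigma)B'.
\]
Multiplying by $1+\sigma$ gives $(1+\sigma)T\ge B-\sigma^2B'$. By \eqref{eq:ih},
$B\le(1+\sigma+\sigma^2\rho_{h-2})T=\rho_hT$.
\end{proof}

\begin{remark}[The extremal workload]
In \eqref{eq:triangle}, a phase that is denied its circuit uses up all the time that remains, so
every later phase needs many circuits. This is cheap on average, because early denials are much
rarer than late ones. Every phase thus needs slightly less than one circuit in expectation, and
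rounding down gives it none.
\end{remark}

The phases built in Theorem~\ref{thm:depth} involve many pairs. For regular laws a different
reduction shows that large collectives are not needed for hardness.

\begin{theorem}[Trees of point-to-point transfers]
\label{thm:tree}
Let the law be regular and let $1\le\rho<(1+\theta)(1-\sigma^H)$. For every sufficiently large
fixed $r$, approximation within $\rho$ is NP-hard with full budget, even on pair-disjoint
workloads of depth at most $H$ whose DAG is an out-tree and whose phases use one pair each.
\end{theorem}

Appendix~\ref{app:tree} contains the proof.

\section{Ports and the Circuit Budget}

\subsection{Quota Rounding with a Full Budget}
\label{sec:ports}

In this subsection only the port constraints are imposed, and $J^\star_r$ denotes the optimum
with $r$ ports per pod. We allow the algorithm $r'\ge r$ ports, so that $r'=r$ is the original
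problem. The rounding rule is a version of the Droop quota from apportionment.

\begin{theorem}[Threshold with $r$ ports]
\label{thm:ports}
Let the law be regular, fix integers $1\le r\le r'$, and put $p=r/(r'+1)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Compute $\bfz$ by Lemma~\ref{lem:lp} for $r$ ports, and let $x_e$ be the least nonnegative
integer with $z_e\le p(x_e+1)$. Then $\bfx$ uses at most $r'$ ports per pod, and
\[
J(\bfx)\le\frac{1+\eps}{1-\sigma p}\,J^\star_r .
\]
\item For every $\rho<1/(1-\sigma p)$, it is NP-hard to find a wiring with at most $r'$ ports
per pod and $J(\bfx)\le\rho J^\star_r$. This holds on pair-disjoint workloads that are disjoint
unions of chains with unit volumes, of a constant depth that depends on $\rho$, $r$, $r'$ and
$\sigma$.
\end{enumerate}
In particular, with $r$ ports, full budget and unrestricted depth, the approximation threshold is
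\begin{equation}
\boxed{\;\Bigl(1-\frac{r}{r+1}\,\sigma\Bigr)^{-1}=1+\frac{r\theta}{1+r+\theta}.\;}
\label{eq:portratio}
\end{equation}
\end{theorem}

\begin{proof}
(i) If $x_e>0$, minimality gives $x_e<z_e/p$. A pod with any circuit therefore uses fewer than
$r/p=r'+1$ ports.

Let $X$ be a finitely supported nonnegative integer random variable with $\E X\le z_e$, and
write $x=x_e$. Convexity on the integers gives
\[
f(X)\ge f(x)-\bigl(f(x)-f(x+1)\bigr)(X-x).
\]
Since $\E X-x\le p(x+1)-x\le p$, it follows from \eqref{eq:steps} that
$\E f(X)\ge(1-\sigma p)f(x)$. Take a critical path under $\bfx$, choose a slowest pair in each of
its phases, and take expectations in \eqref{eq:realise}. This gives
$(1-\sigma p)J(\bfx)\le(1+\eps)J^\star_r$.

(ii) Choose a rational $p'\in(0,p)$ with $\rho<1/(1-\sigma p')$. Put $h=r'+1$, let $\Omega$ be
the family of $r$-subsets of $[h]$, and let $g_i(\omega)=p'-\one[i\in\omega]$. Under the uniform
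distribution $\E g_i=p'-p<0$, so Lemma~\ref{lem:selection} applies with some width $m$.

For each group, create a chain of $m$ phases, one per entry. We call each phase an
\emph{occurrence} of the corresponding item, and give it one isolated pair. For each variable
$w$, and each way of choosing one occurrence of each of $(w,1),\dots,(w,h)$, create a hub with
$h$ leaves. Assign its $i$th pair to the chosen occurrence of $(w,i)$. All volumes are one.
Since $h$ is fixed, the construction is polynomial.

In case (Y), put one circuit on every pair of every occurrence of $(w,i)$ with $i\in\chi(w)$,
and none elsewhere. Each hub uses $r$ ports. In each chain, more than $p'm$ phases last
$1-\sigma$ and the others last $1$. Hence $J^\star_r\le m(1-\sigma p')$.

In case (N), take any wiring with at most $r'$ ports per pod. For each $w$ there is an index
$\iota(w)$ such that every occurrence of $(w,\iota(w))$ has a pair without a circuit. Otherwise
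we could choose, for each $i$, an occurrence of $(w,i)$ with circuits on all its pairs, and the
hub of this choice would use at least $r'+1$ ports. The chain of a wholly selected group now has
length $m>\rho\,m(1-\sigma p')$.
\end{proof}

\begin{corollary}[Both parameters fixed]
\label{cor:joint}
For a regular law, the threshold with depth at most $H$, $r$ ports and full budget lies between
$\frac12\min\{H,r+1,1+\theta\}$ and $\min\{H,r+1,1+\theta\}$.
\end{corollary}

\begin{proof}
The upper bound follows from Theorems~\ref{thm:depth}, \ref{thm:geometric} and~\ref{thm:ports}.
Put $k=\min\{H,r\}$. If $k=1$, the claimed lower bound is at most one. Otherwise apply
Theorem~\ref{thm:bwz} with $s=r$ and $g=k-1$, and use its clauses as the groups of the preceding
construction, with $r'=r$. In case (Y), let $\chi(w)$ consist of all values except the one
assigned to $w$. Then $J^\star\le k-(k-1)\sigma$. In case (N), $J^\star\ge k$ as before.

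The ratio of these bounds is $k(1+\theta)/(k+\theta)$. It is at least $(1+\theta)/2$ when
$\theta\le k$, and at least $(k+1)/2$ when $\theta\ge k$. Finally, $k+1\ge\min\{H,r+1\}$.
\end{proof}

\subsection{A Budget Slightly Below Full}
\label{sec:budget}

Quota rounding may round many pairs up, and so may violate a budget $\mu<Nr/2$. No efficient
algorithm avoids this obstacle.

\begin{theorem}[The factor $1+\theta$ is optimal under a budget]
\label{thm:budget}
Let the law be regular, and fix $r\ge1$ and a rational $\phi\in(0,1)$. On instances with $r$
ports, $\mu\ge\phi Nr/2$ and unrestricted depth, where concurrent phases may share pairs, the
approximation threshold is $1+\theta$.
\end{theorem}

\begin{proof}
The algorithm of Theorem~\ref{thm:depth}(i) runs in polynomial time at every depth, and
$\Lambda_H<1+\theta$. This proves the upper bound. For the lower bound, fix $k\ge3$ and put
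$T=k-(k-1)\sigma$. As $k\to\infty$ we have $k/T\to1+\theta$, so it suffices to exclude an
algorithm with ratio less than $k/T$.

Given an $n$-vertex graph and $\alpha\in[n]$, create an isolated pair for each vertex. For each
$k$-clique, create a chain of $k$ phases, each sending unit volume over the pair of one of its
vertices. Add $M=\lceil n/(1-\phi)\rceil$ blocks of $r+1$ new pods. Each pair inside a block gets
a phase of volume $k$ with no predecessor or successor. Set $\mu=n-\alpha+M\binom{r+1}{2}$. Since
$Nr/2=nr+M\binom{r+1}{2}$,
\[
0\le Nr/2-\mu\le nr\le(1-\phi)Mr\le(1-\phi)Nr/2 .
\]

Suppose $\alpha$ is the independence number. Put one circuit on each block pair, and on the pair
of each vertex outside a maximum independent set. A chain then has at most one phase without a
circuit, and a block phase lasts $k(1-\sigma)\le T$. Thus $J^\star\le T$, and the algorithm
returns a wiring with $J(\bfx)<k$. In this wiring every block pair has a circuit, so at least
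$\alpha$ vertex pairs have none. Their vertices contain no $k$-clique.

In a $K_j$-free graph with at least $t^{j-1}$ vertices, an independent set of size $t$ can be
found in polynomial time. This is clear for $j=2$. For $j>2$, if some vertex has degree at least
$t^{j-2}$, recurse on its neighbourhood. Otherwise the greedy algorithm finds at least $t$
independent vertices.

We therefore obtain an independent set of size
$\lfloor\alpha^{1/(k-1)}\rfloor\ge\frac12\alpha^{1/(k-1)}$. Trying every $\alpha\in[n]$ and
keeping the largest independent set found gives ratio at most $2n^{1-1/(k-1)}$. This contradicts
Theorem~\ref{thm:is}.
\end{proof}

\section{Discussion}

\paragraph{What the thresholds show.}
The guarantee $1+c/b_0$ cannot be improved in full generality, but bounded depth improves it,
and so does a bounded port count with a full budget. As $b_0\to0$ it diverges, whereas the two
new thresholds tend to $H$ and $r+1$. With a full budget one algorithm achieves both bounds,
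because quota rounding gives $x_e\ge\lfloor z_e\rfloor$.

The integer experiments of \cite{yoshizawa} use a full budget and $r\theta=20$. For $r=4$,
formula~\eqref{eq:portratio} lowers the worst-case guarantee from $6$ to $3+\eps$. For $r=8$ it
lowers it from $3.5$ to about $2.74$. At $r=32$ the two values are close, $1.625$ and about
$1.595$. The gain is concentrated where pods have few ports, which is also where that paper
observes its largest rounding losses.

\paragraph{Limitations.}
\begin{itemize}
\item \emph{Joint dependence.} When $H$ and $r$ are both fixed, Corollary~\ref{cor:joint}
determines the full-budget threshold only within a factor of two. The smaller of the two exact
formulas is not always the answer. For $r=1$ and $H=2$, all port and deadline constraints can be
written on two Boolean variables at a time, so 2-SAT solves the full-budget problem exactly.
\item \emph{Model.} The upper bounds assume single-hop routing and neglect contention. The lower
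bounds of Theorems~\ref{thm:depth}, \ref{thm:tree} and~\ref{thm:ports} are unaffected by
contention for pairs. We do not know whether Theorem~\ref{thm:budget} holds for pair-disjoint
workloads.
\item \emph{Constants.} The port counts needed to approach the depth threshold are very large,
as are the depths needed to approach the port threshold in our reduction.
\item \emph{Evaluation.} These are worst-case results, and we report no experiments. They are
consistent with integer programming being fast on the structured instances of
\cite{yoshizawa}.
\end{itemize}

\section{Conclusion}

In the single-hop DAG model, the computational cost of whole circuits has an exact value at each
depth and, with a full budget, at each port count. One relaxation reaches both values, and one
selection lemma shows that neither can be improved. The exact threshold with both parameters
fixed remains open, as do the corresponding questions with contention and multi-hop routing.

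\appendix
\section{Deferred Proofs}
\label{app:tree}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Let $\rho_H=\sum_{j<H}\sigma^j$, and choose $K\ge2$ with $\rho\,(1+Hf(K))<\rho_H$. Put
\[
u=2KH,\qquad k_H=2,\qquad k_{h-1}=u\,k_h(k_h+1)^2\quad(h=H,\dots,1),
\]
and fix any $r\ge u(k_1+1)$. Given a 3SAT formula, apply Theorem~\ref{thm:bwz} for each
$h\in[H]$ with $s=k=k_h$ and $g=k_h-1$. The resulting instances $I_1,\dots,I_H$ all have property
(Y) if the formula is satisfiable, and all have property (N) otherwise.

\emph{(i) Construction.} We build a tree level by level, together with certain $k_h$-tuples of
level-$h$ nodes, called \emph{bundles}. Level $0$ is a compute node of duration zero. Its only
bundle lists that node $k_0$ times.

Let $\calB$ be a bundle of level $h-1$, and write $k=k_h$. Index the positions of $\calB$ by
\[
(j,a,i)\in[k(k+1)]\times[k+1]\times[u].
\]
For every variable $w$ of $I_h$ and every $j\in[k(k+1)]$, create a hub $(\calB,w,j)$ with $r+1$
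leaves. Each of its pairs gets its own level-$h$ phase, of volume $\sigma^{h-1}$. Divide these
$r+1$ phases into classes $(a,i)\in[k+1]\times[u]$, each of size $n$ or $n+1$, where
$n=\lfloor(r+1)/(u(k+1))\rfloor\ge1$. A phase of class $(a,i)$ has \emph{label} $a$, and its
parent is the node in position $(j,a,i)$ of $\calB$.

A tuple $(v_1,\dots,v_k)$ is a level-$h$ bundle \emph{below} $\calB$ if there are a clause
$((w_t,a_t))_{t\in[k]}$ of $I_h$ and distinct indices $j_1,\dots,j_k$ such that each $v_t$ is a
phase of hub $(\calB,w_t,j_t)$ with label $a_t$. We carry out this step for every bundle of level
$h-1$. Since $H$ and $r$ are fixed, the whole construction has polynomial size.

\emph{(ii) Satisfiable formulas.} Let $\chi_h$ hit at most one entry of each clause of $I_h$. We
assign circuits level by level. Call a phase \emph{late} if it, or one of its ancestor phases,
has no circuit. The root is not late. A level-$h$ phase of hub $(\calB,w,j)$ receives
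\begin{itemize}
\item $K$ circuits if its parent is late;
\item no circuit if its parent is not late and its label is $\chi_h(w)$;
\item one circuit otherwise.
\end{itemize}

Every level-$h$ bundle has at most $h$ late positions. Indeed, the parents of its members occupy
distinct positions of a level-$(h-1)$ bundle, so by induction at most $h-1$ members have a late
parent. At most one further member is late, because $\chi_h$ hits at most one entry of the
underlying clause.

For the same reason, at most $h-1$ classes of a level-$h$ hub have a late parent, and each has
size at most $2n$. At least $u-(h-1)$ classes receive no circuit. The hub therefore uses at most
\[
r+1+2n(K-1)(h-1)-n(u-h+1)=r+1-n\bigl(u-(2K-1)(h-1)\bigr)\le r
\]
ports. Each leaf pod uses at most $K\le r$ ports. Along any path from the root, the circuit
counts are all one or form a prefix of a vector \eqref{eq:triangle}. In the first case the path
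has length at most $(1-\sigma)\rho_H<1$. In the second, \eqref{eq:trianglecost} applies. Hence
$J^\star\le1+Hf(K)$.

\emph{(iii) Unsatisfiable formulas.} Fix any wiring. Call a node \emph{starved} if no phase on
the path from the root to that node, inclusive, has a circuit. We show that every level has a
bundle of starved nodes. This holds at level $0$.

Let $\calB$ be such a bundle at level $h-1$, and write $k=k_h$. Each hub $(\calB,w,j)$ has $r+1$
pairs and $r$ ports, so one of its phases has no circuit. Choose one. It is starved, because its
parent lies in $\calB$. For each $w$ there are $k(k+1)$ indices $j$ and $k+1$ labels, so some
label $\chi(w)$ appears on the chosen phase for at least $k$ indices $j$.

By (N), the assignment $\chi$ hits all entries of some clause $((w_t,a_t))_{t\in[k]}$ of $I_h$.
Each $t$ has at least $k$ indices $j$ for which the chosen phase of $(\calB,w_t,j)$ has label
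$a_t$. We can therefore pick distinct such indices $j_1,\dots,j_k$ greedily. The corresponding
chosen phases form a starved bundle below $\calB$.

A starved node at level $H$ ends a path of length $\rho_H$. Hence
$J^\star\ge\rho_H>\rho\,(1+Hf(K))$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{almss} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan and M.~Szegedy. Proof verification and
the hardness of approximation problems. \emph{J. ACM} 45(3), 1998.

\bibitem{as} S.~Arora and S.~Safra. Probabilistic checking of proofs: a new characterization of
NP. \emph{J. ACM} 45(1), 1998.

\bibitem{agh} P.~Austrin, V.~Guruswami and J.~H{\aa}stad. $(2+\eps)$-SAT is NP-hard.
\emph{SIAM J. Comput.} 46(5), 2017.

\bibitem{bgs} M.~Bellare, O.~Goldreich and M.~Sudan. Free bits, PCPs, and
nonapproximability---towards tight results. \emph{SIAM J. Comput.} 27(3), 1998.

\bibitem{bh} R.~Boppana and M.~M. Halld\'orsson. Approximating maximum independent sets by
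excluding subgraphs. \emph{BIT} 32, 1992.

\bibitem{bwz} A.~Brandts, M.~Wrochna and S.~\v{Z}ivn\'y. The complexity of promise SAT on
non-Boolean domains. \emph{ACM Trans. Comput. Theory} 13(4), 2021. arXiv:1911.09065.

\bibitem{daboul} S.~Daboul, S.~Held and J.~Vygen. Approximating the discrete time-cost tradeoff
problem with bounded depth. arXiv:2011.02446.

\bibitem{gl} V.~Guruswami and E.~Lee. Strong inapproximability results on balanced
rainbow-colorable hypergraphs. \emph{Combinatorica} 38, 2018.

\bibitem{kasperski} A.~Kasperski, A.~Kurpisz and P.~Zieli\'nski. Approximability of the robust
representatives selection problem. arXiv:1405.5381.

\bibitem{kmtv} A.~Kumar, R.~Manokaran, M.~Tulsiani and N.~K. Vishnoi. On LP-based
approximability for strict CSPs. In \emph{Proc. SODA}, 2011.

\bibitem{ly} R.~J. Lipton and N.~E. Young. Simple strategies for large zero-sum games with
applications to complexity theory. In \emph{Proc. STOC}, 1994.

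\bibitem{raz} R.~Raz. A parallel repetition theorem. \emph{SIAM J. Comput.} 27(3), 1998.

\bibitem{skutella} M.~Skutella. Approximation algorithms for the discrete time-cost tradeoff
problem. \emph{Math. Oper. Res.} 23(4), 1998.

\bibitem{svensson} O.~Svensson. Hardness of vertex deletion and project scheduling.
\emph{Theory of Computing} 9, 2013. arXiv:1206.3408.

\bibitem{flux} A.~Troch, S.~Lahmer, A.~Nada, R.~Sanchez-Vital, J.~Famaey and M.~Peeters. Flux:
optimal scheduling of optical circuit switches for LLM training. arXiv:2609.25949, 2026.

\bibitem{delta} N.~Ye, J.~Liu, G.~Zhu, W.~Sun and W.~Hu. Beyond traffic matrix: DELTA -- a
DAG-aware OCS logical topology optimization for AIDCs. arXiv:2603.28096, 2026.

\bibitem{yoshizawa} S.~Yoshizawa. An information-geometric framework for OCS-reconfigurable
interconnect topology in large-scale AI clusters. arXiv:2610.25173, 2026.

\bibitem{zuckerman} D.~Zuckerman. Linear degree extractors and the inapproximability of Max
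Clique and Chromatic Number. \emph{Theory of Computing} 3, 2007.

\end{thebibliography}

\end{document}
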